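# Sharp Stability Limits for Momentum Spectral Clipping on Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

Musec clips the singular values of the momentum and feeds the clipped matrix back into the momentum recursion, whereas SPECTRA clips only the update. We determine how far the learning rate of each design can be raised on strongly convex quadratics. We assume exact gradients, exact clipping, and constant parameters that must work from every starting point. Let $\eta$ be the learning rate, $1-\beta$ the momentum, $L$ the largest curvature, and $\kappa$ the condition number. With hard or soft clipping, Musec converges whenever $\eta L<4/\beta-2$, and this threshold is exact. With soft clipping, the average of two consecutive iterates converges at every learning rate. Without feedback, we construct orbits that oscillate forever and prove matching convergence guarantees. For a fixed matrix size and $\beta\to0$, the threshold falls to $\Theta(\beta^{-1/2})$ for soft clipping and $\Theta(\beta^{-1/3})$ for hard clipping. The best linear rates then need $\Theta(\kappa^{2/3})$ and $\Theta(\kappa^{3/4})$ iterations per digit of accuracy, against $\Theta(\sqrt\kappa)$ for Musec.

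## 1 Introduction

Spectral clipping has been proposed as a more stable alternative to the orthogonalization step of Muon (Jordan et al., 2024). It can enter a momentum method in two places. SPECTRA (Jiang et al., 2026) and MuCon (Yi, 2026) keep an ordinary momentum buffer and clip the update computed from it. We call this *output clipping*. Musec (Liu, Wang and Luo, 2026) overwrites the buffer with its clipped value.

Liu, Wang and Luo report that Musec tolerates a wide range of learning rates, and they argue that feedback controls the trajectory better than output clipping. Their convergence theorem addresses neither point, since it concerns epoch averages and leaves an error floor at fixed parameters. In their experiments the two designs perform similarly. Linearization cannot separate them either, because both reduce to the heavy-ball method near a minimizer.

In this paper, we find the limit of Musec's stable range on quadratics and show that feedback improves both that range and the convergence rate by polynomial factors. The table summarizes the results for a fixed matrix size, exact gradients, and parameters independent of the starting point.

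| Method | Threshold on $\eta L$ for global convergence | Iterations per digit |
|---|---|---|
| Musec, hard or soft | exactly $4/\beta-2$ | $\Theta(\kappa^{1/2})$ |
| Soft output clipping | $\Theta(\beta^{-1/2})$ | $\Theta(\kappa^{2/3})$ |
| Hard output clipping | $\Theta(\beta^{-1/3})$ | $\Theta(\kappa^{3/4})$ |

Our contributions are as follows.

- We find an energy that Musec decreases at every learning rate. It gives the exact threshold, and the exact worst-case error of two-step averages beyond it. For soft clipping this error is zero.
- We prove lower bounds for output clipping on the objective $\frac\lambda2\|W\|_F^2$. The bound $\Omega(\kappa^{2/3})$ holds for every continuous monotone saturation with unit slope at zero and an integrable tail. No such reshaping of the update can replace feedback.
- We show that both exponents are attained, for arbitrary Hessians. These two guarantees lose a power of the smaller matrix dimension. The lower bounds on the rate and Musec's threshold are dimension-free.

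**Concurrent work.** Itin (2026) studies period-two orbits of scalar momentum methods with a saturated update beyond the linear stability boundary. For small $\beta$, our oscillations already occur far inside that boundary. The preprint arXiv:2612.10227 uses Verlet energies to accelerate heavy ball on strongly convex functions with a Lipschitz Hessian, given a bound on the initial gap. Our guarantees for output clipping use energies of the same kind. However, we allow every starting point, and the potential of hard clipping has a discontinuous Hessian. To our knowledge, the sharp results in the table are new.

**Paper organization.** Section 2 discusses earlier work and Section 3 fixes the setting. Sections 4 and 5 treat clipping with and without feedback. Section 6 gives an explicit cycle at momentum $0.9$, and Section 7 concludes. The proofs are in the appendix.

## 2 Related Work

**Clipped and spectral optimizers.** Mai and Johansson (2021) analyzed the vector form of fed-back clipping on weakly convex functions. Gonon et al. (2026), Jawanpuria et al. (2026) and Shulgin et al. (2026) study Muon-type updates on quadratics, and the last of these relates finite Newton–Schulz iterations to soft clipping. Liu, Chen, Liu and Xu (2026) prove convergence of a continuous-time momentum flow with a smoothed polar map for all positive parameters. The failures we construct are effects of discretization.

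**Momentum methods and saturated systems.** Heavy ball accelerates on quadratics (Polyak, 1964) but can cycle on other strongly convex functions (Lessard et al., 2016; Goujaud et al., 2023). In those constructions the adversary designs the nonlinearity, while here the optimizer fixes it. Yang et al. (2013) found periodic orbits of a saturated discrete double integrator, and Ebert et al. (1969) showed that saturating the stored state prevents overflow oscillations in scalar second-order filters. Our use of symmetry in Lemma 4.1 is the device behind multipliers for odd nonlinearities (Zames and Falb, 1968). Its conclusion resembles the period-two theorem of Goles and Olivos (1980). Modified energies are standard in geometric integration (Hairer et al., 2006).

## 3 Preliminaries and Background

### 3.1 Notations

Parameters lie in $\mathbb R^{d_1\times d_2}$, and $r=\min(d_1,d_2)$. We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms, and $\sigma_i$ for singular values. The matrix $J$ has $r$ ones on its diagonal and zeros elsewhere. We set $x_+=\max(x,0)$.

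### 3.2 The Optimizers

**Definition 3.1.** A *saturation* is an odd, continuous, nondecreasing function $s:\mathbb R\to[-1,1]$ with $s'(0)=1$ and $a_s:=\int_0^\infty(1-s)<\infty$. For a threshold $D>0$, the map $\Phi$ replaces each singular value $\sigma$ by $Ds(\sigma/D)$ and keeps the singular vectors.

*Hard clipping* is $s(x)=\max(-1,\min(x,1))$, with $a_s=1/2$. *Soft clipping* is $s(x)=x/\sqrt{1+x^2}$, with $a_s=1$. We evaluate $\Phi$ exactly, without Newton–Schulz approximation.

Fix $\eta>0$ and $\beta\in(0,1)$, and let $G_n=\nabla f(W_n)$. Both methods start from $P_0=G_0$ and set
$$M_n=\Phi(P_n),\qquad W_{n+1}=W_n-\eta M_n.$$
As in Appendix D of Liu, Wang and Luo (2026), they differ only in the buffer:
$$\text{Musec: } P_n=(1-\beta)M_{n-1}+\beta G_n,\qquad \text{output clipping: } P_n=(1-\beta)P_{n-1}+\beta G_n.$$
We write $\overline W_n=\frac12(W_n+W_{n+1})$ and $\tau=4/\beta-2$.

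We use a fact from Lewis (1995). If $\psi$ is even, closed and convex, then $\Psi(M)=\sum_i\psi(\sigma_i(M))$ is convex. Replacing each $\sigma_i$ in an SVD of $M$ by an element of $\partial\psi(\sigma_i)$ gives a subgradient of $\Psi$ at $M$.

On $[-D,D]$, take $\psi=0$ for hard clipping and $\psi(x)=D^2-D\sqrt{D^2-x^2}-x^2/2$ for soft clipping. Set $\psi=\infty$ elsewhere. In both cases $\Psi$ is even and convex, $\Psi\ge\Psi(0)=0$, and
$$P-\Phi(P)\in\partial\Psi(\Phi(P)).\tag{1}$$
Thus $\Phi$ is a proximal map and is 1-Lipschitz. The same fact gives $\Phi=\nabla\phi$, where $\phi(P)=\sum_i\int_0^{\sigma_i(P)}Ds(x/D)\,dx\ge0$.

### 3.3 Problem Formulation

Let $\mathcal Q(\mu,L)$ be the class of functions $f(W)=\frac12\langle W-W_*,\mathcal A(W-W_*)\rangle$. Here $\mathcal A$ is any self-adjoint operator on matrices with spectrum in $[\mu,L]$, and $0<\mu<L$. Put $\kappa=L/\mu$ and $f_\lambda(W)=\frac\lambda2\|W\|^2$.

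**Definition 3.2.** The *stability threshold* $\tau^*(\beta)$ of a method is the supremum of all $t$ such that $W_n\to W_*$ from every $W_0$ whenever $f\in\mathcal Q(\mu,L)$ and $\eta L<t$.

By scaling, $\tau^*$ does not depend on $D$.

**Definition 3.3.** Parameters $(\eta,\beta,D)$ *achieve the factor* $q\in(0,1)$ if, for every $f\in\mathcal Q(\mu,L)$ and every $R>0$, there is a $C$ such that
$$\|W_n-W_*\|\le Cq^n\|W_0-W_*\|\quad\text{for all } n \text{ and all } \|W_0-W_*\|\le R.$$
The *complexity* $\mathsf N(\kappa)$ is the infimum of $1/(1-q)$ over all parameters and all factors they achieve.

Up to a constant, $\mathsf N(\kappa)$ is the asymptotic number of iterations per digit. The parameters may not depend on $W_0$. Otherwise one could take $D$ so large that clipping is irrelevant.

**Linearization.** On $f_\lambda$ with $W_0=w_0J$, either method has $W_n/w_0\to u_nJ$ as $w_0\to0$. Here $u_0=1$, $u_1=1-\eta\lambda$, and $u_n$ obeys the linear recurrence with characteristic polynomial
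$$\chi_\lambda(z)=(z-1)(z-1+\beta)+\beta\eta\lambda z.\tag{2}$$
Since $\chi_\lambda(u_1/u_0)=(1-\beta)\eta^2\lambda^2\ne0$, every root contributes to $u_n$.

## 4 Clipping with Feedback

In this section, we determine the stable range of Musec. The analysis rests on one inequality, which holds for every learning rate.

**Lemma 4.1.** For Musec with hard or soft clipping on $f\in\mathcal Q(\mu,L)$, define
$$E_n=f(\overline W_n)+\frac\eta8\langle M_n,(\tau-\eta\mathcal A)M_n\rangle+\frac\eta{2\beta}\Psi(M_n).$$
Then $E_n\le E_{n-1}-\frac\eta4\|M_n+M_{n-1}\|^2$ for all $n\ge1$.

When $\eta L>\tau$, the middle term can be negative. Clipping keeps it bounded, so the energy remains useful.

**Theorem 4.2.** Run Musec with hard or soft clipping on $f\in\mathcal Q(\mu,L)$, from any $W_0$ and with any $\eta>0$. The iterates are bounded and $\sum_n\|W_{n+2}-W_n\|^2<\infty$. Moreover:

(a) If $\eta L<\tau$, then $W_n\to W_*$.

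(b) With soft clipping, $\overline W_n\to W_*$.

(c) With hard clipping, $\limsup_n\|\nabla f(\overline W_n)\|_*\le\frac{rD}2(\eta L-\tau)_+$.

Neither (a) nor (c) can be improved.

**Proposition 4.3.** If $\eta L>\tau$, then on $f_L$ each version of Musec has a starting point from which $W_n\not\to W_*$. For hard clipping, this point can be chosen to give equality in (c). Hence $\tau^*(\beta)=4/\beta-2$ for both versions.

## 5 Clipping without Feedback

In this section, we determine the stable range and the complexity of output clipping.

### 5.1 Lower Bounds

On $f_\lambda$ with $W_0=w_0J$, the buffer is $P_n=Dp_nJ$ with $p_0=\lambda w_0/D$. Taking differences in the buffer recursion gives
$$v_{n+1}=(1-\beta)v_n-\alpha s(p_n),\qquad p_{n+1}=p_n+v_{n+1},\qquad v_0=0,\tag{3}$$
where $\alpha=\beta\eta\lambda$. This is a discretized oscillator with friction $\beta$. Each passage through the unsaturated region can gain or lose energy, depending on where the iterates land. We construct orbits whose gains offset the friction forever.

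**Theorem 5.1.** Let $s$ be any saturation, let $\beta\le2^{-8}$, and let $\eta\lambda\ge2^{15}a_s\beta^{-1/2}$. There is a $W_0$ for which output clipping on $f_\lambda$ satisfies
$$\limsup_n\|\nabla f_\lambda(\overline W_n)\|_*\ge\frac{rD\,\eta\lambda}{65\sqrt\beta}.$$

By Theorem 4.2, the same quantity is at most $rD\eta\lambda/2$ for hard Musec and is zero for soft Musec. The corner of hard clipping causes an earlier failure.

**Theorem 5.2.** There are absolute constants $\beta_0,c,C>0$ such that each $\beta\le\beta_0$ admits a $t_\beta\in[c\beta^{-1/3},C\beta^{-1/3}]$ with the following property. If $\eta\lambda=t_\beta$, then for all $w_0$ in a nonempty open interval, hard output clipping on $f_\lambda$ from $w_0J$ has $\|W_{n+1}-W_n\|_2=\eta D$ infinitely often.

### 5.2 Convergence Analysis

The next theorem matches both exponents, including when the Hessian mixes the singular directions.

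**Theorem 5.3.** Output clipping on $f\in\mathcal Q(\mu,L)$ converges to $W_*$ from every $W_0$ in either of these cases:

(a) the clipping is hard and $\eta L<(9r\beta)^{-1/3}$;

(b) the clipping is soft and $\eta L<(3r\beta)^{-1/2}$.

Combining the thresholds with the linearization gives the complexities.

**Corollary 5.4.** Musec with hard or soft clipping has $\mathsf N(\kappa)=(\sqrt\kappa+1)/2$. For an absolute constant $c>0$, output clipping has
$$c\kappa^{2/3}\le\mathsf N(\kappa)\le3r^{1/3}\kappa^{2/3}\ \text{ (soft)},\qquad c\kappa^{3/4}\le\mathsf N(\kappa)\le4r^{1/4}\kappa^{3/4}\ \text{ (hard)}.$$
For any saturation $s$, output clipping has $\mathsf N(\kappa)\ge c_s\kappa^{2/3}$, where $c_s>0$ depends only on $a_s$.

**Remark 5.5.** Musec's complexity equals that of optimally tuned, unclipped heavy ball. With feedback, bounding every update therefore costs nothing in the asymptotic rate. Without feedback it costs a factor of order at least $\kappa^{1/6}$, and soft clipping has the best exponent among all saturations.

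## 6 An Explicit Cycle

The constants in Section 5.1 are not optimized, but the two designs already differ at momentum $0.9$. In (3) with hard clipping, take
$$\beta=\frac1{10},\qquad\alpha=\frac{5149}{2255},\qquad p_0=\frac{5149}{8100}+\frac{29}{10}\alpha.$$
Direct substitution gives
$$(v_1,\dots,v_5)=-\alpha\left(1,\tfrac{19}{10},\tfrac{190}{81},\tfrac{10}9,0\right),\qquad(p_0,\dots,p_4)\approx(7.26,\,4.97,\,0.64,\,-4.72,\,-7.26),$$
and $p_5=-p_0$ exactly. By symmetry, output clipping has period ten at $\eta\lambda\approx22.8$. With the same momentum, Musec converges on every quadratic in $\mathcal Q(\mu,L)$ with $\eta L<38$.

## 7 Conclusion

On quadratics with exact gradients, Musec converges globally throughout the stability region of heavy ball and no further. Output clipping loses a polynomial factor in both its stable range and its rate, and we determined the exponents for each fixed matrix size. We do not know whether the factors of $r$ in Theorem 5.3 are necessary. Gradient noise, weight decay and finite Newton–Schulz approximations are outside our analysis.

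# Appendix

Appendix A treats Musec. Appendices B and C construct the oscillating orbits. Appendix D proves the matching guarantees, and Appendix E derives the complexities.

## A Analysis of Musec

### A.1 Proof of Lemma 4.1

Let $S_n=M_n+M_{n-1}$ and $R_n=P_n-M_n$. By (1), $R_n\in\partial\Psi(M_n)$. We test the subgradient inequality at the reflected point $-M_{n-1}$. Since $\Psi$ is even,
$$\langle R_n,S_n\rangle\ge\Psi(M_n)-\Psi(M_{n-1}).$$
The buffer recursion reads $\beta G_n=(1-\frac\beta2)(M_n-M_{n-1})+\frac\beta2S_n+R_n$. Pairing it with $\frac\eta{2\beta}S_n$ gives
$$\frac\eta2\langle G_n,S_n\rangle\ge\frac{\eta\tau}8\big(\|M_n\|^2-\|M_{n-1}\|^2\big)+\frac\eta4\|S_n\|^2+\frac\eta{2\beta}\big(\Psi(M_n)-\Psi(M_{n-1})\big).$$
Also $\overline W_n=W_n-\frac\eta2M_n$ and $\overline W_{n-1}=W_n+\frac\eta2M_{n-1}$. Expanding $f$ at $W_n$ gives
$$f(\overline W_n)-f(\overline W_{n-1})=-\frac\eta2\langle G_n,S_n\rangle+\frac{\eta^2}8\big(\langle M_n,\mathcal AM_n\rangle-\langle M_{n-1},\mathcal AM_{n-1}\rangle\big).$$
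The last two displays prove the lemma. ∎

### A.2 Proof of Theorem 4.2

Since $\|M_n\|^2\le rD^2$ and $\Psi\ge0$, we have
$$E_0\ge E_n\ge f(\overline W_n)-\eta^2LrD^2/8.$$
Thus the iterates are bounded, and Lemma 4.1 gives $\sum_n\|S_n\|^2<\infty$. This is the summability claim, because $W_{n+1}-W_{n-1}=-\eta S_n$.

Let $(\overline G,M)$ be any limit point of $(\nabla f(\overline W_n),M_n)$. Along the corresponding subsequence,
$$M_{n\pm1}\to-M,\qquad G_n\to\overline G+\tfrac\eta2\mathcal AM,\qquad G_{n+1}\to\overline G-\tfrac\eta2\mathcal AM.$$
Pass to the limit in the updates at times $n$ and $n+1$. As $\Phi$ is odd and continuous,
$$M=\Phi(M+B\pm\beta\overline G)\ \text{ for both signs},\qquad B:=\tfrac\beta2(\eta\mathcal A-\tau)M.\tag{4}$$

(a) By (1), $\langle B\pm\beta\overline G,M\rangle\ge\Psi(M)\ge0$, so $\langle B,M\rangle\ge0$. If $\eta L<\tau$, this forces $M=0$. Then $\Phi(\beta\overline G)=0$, so $\overline G=0$. Hence $\overline W_n\to W_*$ and $M_n\to0$.

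(b) Soft clipping is injective, with inverse $M\mapsto(I-MM^\top/D^2)^{-1/2}M$. So (4) gives $\overline G=0$.

(c) Hard clipping satisfies $\langle P-\Phi(P),\Phi(P)\rangle=D\|P-\Phi(P)\|_*$. Therefore
$$2\beta D\|\overline G\|_*\le D\|B+\beta\overline G\|_*+D\|B-\beta\overline G\|_*=2\langle B,M\rangle\le\beta(\eta L-\tau)_+\,rD^2.\qquad∎$$

### A.3 Proof of Proposition 4.3

For hard clipping, choose $W_0$ with $G_0=(\eta L-\tau/2)DJ$. Since $\eta L-\tau/2>\tau/2>1$, we have $M_0=DJ$. Then $G_1=-\frac\tau2DJ$ and $P_1=M_1=-DJ$, so $W_2=W_0$. The coefficient of $J$ in $P_2$ is at least $-(1-\beta)D+\beta\tau D/2=D$, so $M_2=M_0$. The orbit has period two, and $\nabla f_L(\overline W_n)=\frac D2(\eta L-\tau)J$.

For soft clipping, suppose that every start $w_0J$ leads to convergence. Then $E_n\to0$, and Lemma 4.1 gives
$$\sum_n\|W_{n+2}-W_n\|^2\le4\eta E_0=O(w_0^2).$$
Dividing by $w_0^2$ and letting $w_0\to0$ yields $\sum_n(u_{n+2}-u_n)^2<\infty$. But $\chi_L(-1)=\beta(\tau-\eta L)<0$, so a root below $-1$ contributes to $u_n$. This is a contradiction. ∎

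## B Proof of Theorem 5.1

Let $k=\lfloor1/(16\sqrt\beta)\rfloor\ge1/(32\sqrt\beta)$, $\ell=2k+1$ and $b=k/8$. Put $x_n=p_n/\alpha$, $y_n=v_n/\alpha$ and $g(x)=s(\alpha x)$. Then (3) becomes
$$y_{n+1}=(1-\beta)y_n-g(x_n),\qquad x_{n+1}=x_n+y_{n+1},\qquad y_0=0.$$
The hypotheses give $\alpha b\ge128a_s$. By monotonicity of $g$ and the choice of $k$,
$$\sum_{m\ge1}(1-g(mb))\le\frac{a_s}{\alpha b}\le\frac1{128},\qquad\beta k(k+1)\le\frac1{128}.\tag{5}$$

**Step 1: One swing.** Suppose $|x_t|\le b$ and $y_{t+1}=k+d$ with $|d|\le1/4$. We claim that
$$|y_{t+i}-(k+1-i+d)|\le\tfrac1{32}\qquad(1\le i\le\ell).\tag{6}$$
This is clear for $i=1$. Assume it up to some $i\le2k$. For $1\le m\le i$, summing (6) and using $m(\ell-m)\ge\max(m,2k)$ gives
$$x_{t+m}\ge\tfrac12m(\ell-m)-\tfrac9{32}m-b\ge\tfrac5{32}m(\ell-m)\ge b\min(m,\ell-m).\tag{7}$$
Also $|y_{t+m}|\le k+1$. In the identity
$$y_{t+i+1}=y_{t+1}-i+\sum_{m=1}^i\big(1-g(x_{t+m})-\beta y_{t+m}\big),$$
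the sum has magnitude at most $4/128$, by (5) and (7). This proves (6). In particular,
$$|x_{t+\ell}-x_t-\ell d|\le\ell/32,\qquad|y_{t+\ell}+k-d|\le1/32.\tag{8}$$

**Step 2: The first approach.** Take $x_0=z-k(k+1)/2$ with $|z|\le k/4$. We claim that $|y_i-i|\le1/32$ for $0\le i\le k$. If this holds up to some $i<k$, then for $m\le i$,
$$x_m\le\tfrac9{32}k-\tfrac12(k-m)k\le-(k-m)b.$$
By (5), the accumulated error in $y_{i+1}$ is then at most $2/128$. The claim follows, and so $|x_k-z|\le k/32$.

**Step 3: Nested intervals.** Let $t_j=k+j\ell$. Regard $X_j=(-1)^jx_{t_j}$ and $Y_j=(-1)^jy_{t_j}$ as continuous functions of $z$. We construct nested compact intervals $\mathcal I_j$ such that
$$X_j(\mathcal I_j)=[-b,b],\qquad|Y_j-k|\le1/4\ \text{ on }\mathcal I_j.$$
We use the fact that a continuous function whose image contains a compact interval maps some compact subinterval exactly onto it. Step 2 supplies $\mathcal I_0$.

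Given $\mathcal I_j$, put $d=(1-\beta)Y_j-g(X_j)-k$. Where $X_j=\pm b$, (5) shows that $d$ is within $1/2$ of $\mp1$. Pass to a subinterval that $d$ maps onto $[-1/4,1/4]$. There Step 1 applies to $(-1)^j(x,y)$ at time $t_j$.

Where $d=\pm1/4$, (8) gives $\mp X_{j+1}\ge\frac7{32}\ell-b>b$. Hence $X_{j+1}$ maps a further subinterval $\mathcal I_{j+1}$ onto $[-b,b]$. On it, (8) gives $|d|\le2b/\ell+1/32\le5/32$, and then $|Y_{j+1}-k|\le6/32$. This completes the construction.

**Step 4: The amplitude.** Choose $z\in\bigcap_j\mathcal I_j$. By (5) and (7), $(-1)^jg(x_n)\ge127/128$ for $t_j<n<t_{j+1}$. Since $M_n=Dg(x_n)J$, the coefficients of $J$ in $\overline W_{t_j+1}$ and $\overline W_{t_j+2k}$ differ by at least $\frac{127}{128}(2k-1)\eta D$. For every $j$, one of them therefore has magnitude at least $\frac{127}{256}k\eta D\ge\eta D/(65\sqrt\beta)$. ∎

## C Proof of Theorem 5.2

Let $c_0\le1$ be a small absolute constant. Set $\beta_0=c_0/8$ and $k=\lfloor(c_0/\beta)^{1/3}\rfloor\ge2$, so that $\beta k^3\le c_0$. Implied constants below do not depend on $c_0$, $k$ or $\beta$.

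**Step 1: A cycle without friction.** Choose $\omega\in(\frac1{2k},\frac1k)$ with
$$k\sin\omega\,\tan(k\omega)+k\sin^2(\omega/2)=1.\tag{9}$$
A solution exists because the left side is below one at the left endpoint and above one at the right endpoint. Put $\alpha=4\sin^2(\omega/2)\in[\frac1{5k^2},\frac1{k^2}]$ and $t_\beta=\alpha/\beta$. Once $c_0$ is fixed, $t_\beta$ has order $\beta^{-1/3}$.

For $k-1\le n\le3k$, define
$$p_n^*=\frac{2k\sin(\omega/2)}{\cos(k\omega)}\,\sin\big((2k-\tfrac12-n)\omega\big).$$
The values $p^*_{k-1}$ and $p^*_k$ differ by $k\alpha$, and by (9) their mean is $1-k\alpha/4$. Thus $p^*_{k-1}=1+k\alpha/4$ and $p_k^*=1-3k\alpha/4$. Extend the sequence by
$$p_n^*=p_k^*+\tfrac\alpha2\big(k(k+1)-n(n+1)\big)\quad(-1\le n\le k),\qquad p^*_{4k-1-n}=-p^*_n,\qquad p^*_{n+4k}=-p^*_n.$$
These definitions agree on their overlaps.

Let $c_n=1$ if $k\le(n\bmod4k)\le3k-1$, and $c_n=0$ otherwise. Then $|p_n^*|<1$ exactly when $c_n=1$, and every $|p^*_n|$ differs from $1$ by at least $k\alpha/4$. The second difference of $p^*$ at $n$ is $-\alpha s(p^*_n)$, and $p^*_{-1}=p^*_0$. So $p^*$ solves (3) with $\beta=0$. Its increments satisfy $|v_n^*|\le4k\alpha\le4/k$.

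**Step 2: The return map.** While $|p_n-p_n^*|<k\alpha/4$, the deviation $\xi_n=(p_n-p_n^*,v_n-v_n^*)^\top$ obeys exactly
$$\xi_{n+1}=T_n\xi_n-\beta v_n^*\binom11,\qquad T_n=\begin{pmatrix}1-\alpha c_n&1-\beta\\-\alpha c_n&1-\beta\end{pmatrix}.\tag{10}$$
We study the solution of (10) for all $n$, with $\xi_0=(y,0)^\top$, in the norm $|(p,v)|=|p|+k|v|$.

In this norm, $T_n$ has norm at most $1+2/k$ and is within $2\beta$ of its value at $\beta=0$. The forcing term is $O(\beta)$ and changes sign after $4k$ steps. Hence $\zeta_j=(-1)^j\xi_{4kj}$ satisfies
$$\zeta_{j+1}=T\zeta_j+u,\qquad T=-T_{4k-1}\cdots T_0,\qquad|u|=O(\beta k).$$
The matrix $T$ has norm $O(1)$ and is within $O(\beta k)$ of its value $T^\circ$ at $\beta=0$.

At $\beta=0$, the factors are the shear $S=\begin{pmatrix}1&1\\0&1\end{pmatrix}$ and the matrix $R=\begin{pmatrix}1-\alpha&1\\-\alpha&1\end{pmatrix}$, whose eigenvalues are $e^{\pm i\omega}$. Using $(R^{2k})_{21}=-\alpha\sin(2k\omega)/\sin\omega$ and then (9),
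$$\begin{aligned}\operatorname{tr}T^\circ=-\operatorname{tr}(S^{2k}R^{2k})&=2-4\cos^2(k\omega)\big(1-2k\tan(\omega/2)\tan(k\omega)\big)\\&=2-4(k-1)\cos^2(k\omega)\tan^2(\omega/2).\end{aligned}$$
This trace lies in $(1,2)$ and equals $2-\Theta(1/k)$. Also $\det T=(1-\beta)^{4k}$. For small $c_0$, it follows that $4\det T-(\operatorname{tr}T)^2=\Omega(1/k)$. So $T$ has eigenvalues $z,\bar z$ with $|z|\le1$ and $\operatorname{Im}z=\Omega(k^{-1/2})$.

**Step 3: Trapping.** Every real polynomial $h$ satisfies
$$h(T)=\frac{h(z)(T-\bar zI)-h(\bar z)(T-zI)}{z-\bar z},$$
so $h(T)$ has norm $O(\sqrt k\,|h(z)|)$. Since $|\sum_{i<j}z^i|\le2/\operatorname{Im}z$, the matrices $T^j$ and $\sum_{i<j}T^i$ have norms $O(\sqrt k)$ and $O(k)$. Therefore
$$\sup_n|\xi_n|=O(\sqrt k\,|y|+\beta k^2).$$
For $|y|<c_0k^{-3/2}$ this is $O(c_0/k)$, which is below $k\alpha/4$ when $c_0$ is small. By induction, (10) describes the true orbit for all time. In particular, $|p_{4kj}|>1$ for every $j$. ∎

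## D Proof of Theorem 5.3

By scaling, assume $D=1$. Let $\mathcal B=\beta\eta\mathcal A$ and $\alpha=\beta\eta L$. Either hypothesis implies $\alpha\le1$.

### D.1 Reduction to a Quadrature Error

Put $P_{-1}=P_0$, $V_n=P_n-P_{n-1}$ and $U_n=V_{n+1}-V_n$. As in (3),
$$V_{n+1}=(1-\beta)V_n-\mathcal BM_n.\tag{11}$$
Since $\|M_n\|\le\sqrt r$, we have $\|V_n\|\le\alpha\sqrt r/\beta$ and $\|U_n\|\le2\alpha\sqrt r$.

Sums over $n$ run from $1$ to $N$, and $\Sigma=\sum\|V_n\|^2$. In this appendix, $O(1)$ means bounded independently of $N$. Shifting the index of a bounded summand changes a sum by $O(1)$.

From (11), $U_n-(1-\beta)U_{n-1}=-\mathcal B(M_n-M_{n-1})$, which has norm at most $\alpha\|V_n\|$. Pair this with $-V_n$ and sum. Both $-\sum\langle U_n,V_n\rangle$ and $\sum\langle U_{n-1},V_n\rangle$ equal $\frac12\sum\|U_n\|^2+O(1)$, so
$$\sum\|U_n\|^2\le2\alpha\Sigma+O(1).\tag{12}$$
By the parallelogram law, $\sum\|V_{n+1}+V_n\|^2\ge2\Sigma-O(1)$.

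Next write (11) as $\mathcal BM_n=-(1-\frac\beta2)U_n-\frac\beta2(V_{n+1}+V_n)$, and pair it with $\mathcal B^{-1}(V_{n+1}+V_n)$. The term containing $U_n$ telescopes, and $\mathcal B^{-1}\succeq1/\alpha$. After an index shift,
$$\sum\langle M_n+M_{n-1},V_n\rangle\le-\frac\beta\alpha\Sigma+O(1).$$
Define the trapezoidal error $e_n=\phi(P_n)-\phi(P_{n-1})-\frac12\langle M_n+M_{n-1},V_n\rangle$. Since $\phi(P_N)\ge0$,
$$\frac\beta{2\alpha}\Sigma\le\sum e_n+O(1).\tag{13}$$

It suffices to prove $\sum e_n\le\theta\Sigma+O(1)$ with $\theta<\beta/(2\alpha)$. Then $\Sigma$ is bounded, so $V_n\to0$, and (11) gives $M_n\to0$. Hence $P_n\to0$ and $G_n=P_{n-1}+V_n/\beta\to0$.

### D.2 A Trace Inequality

We use the Daleckii–Krein formulas (Bhatia, 1997, §V.3), with brackets denoting divided differences. For smooth $\varphi$, $X=\operatorname{diag}(x_i)$ and symmetric $H$, they give, at $t=0$,
$$\frac d{dt}\operatorname{tr}\big(H\varphi(X+tH)\big)=\sum_{i,k}\varphi[x_i,x_k]H_{ik}^2,$$
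$$\frac{d^2}{dt^2}\operatorname{tr}\big(H\varphi(X+tH)\big)=2\sum_{i,j,k}\varphi[x_i,x_j,x_k]H_{ij}H_{jk}H_{ki}.$$

**Lemma D.1.** For smooth convex $\varphi$ and symmetric $X,H$,
$$\left|\frac{d^2}{dt^2}\operatorname{tr}\big(H\varphi(X+tH)\big)\right|\le3\|H\|_2\,\frac d{dt}\operatorname{tr}\big(H\varphi'(X+tH)\big).$$

*Proof.* We may take $t=0$ and, by continuity, $X$ diagonal with distinct entries. The terms with all indices equal contribute $\varphi''(x_i)H_{ii}^3$ and $\varphi''(x_i)H_{ii}^2$ to the two derivatives. They satisfy the inequality.

All other divided differences are integrals against the nonnegative measure $\varphi''(z)\,dz$. The kernel of $\varphi'[x_i,x_k]$ is $1/|x_i-x_k|$ when $z$ separates the two points. The kernel of $\varphi[x_i,x_j,x_k]$ is
$$\frac{|x_k-z|}{(x_i-x_k)(x_j-x_k)}$$
when $z$ separates $x_k$ from both other points, and symmetrically for $i$ and $j$. Both kernels vanish otherwise.

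Fix $z$ outside the spectrum. Define vectors $y_k$ by $(y_k)_i=H_{ik}/(x_i-x_k)$ if $z$ separates $x_i$ and $x_k$, and $(y_k)_i=0$ otherwise. The integrand of the second derivative is $6\sum_k|x_k-z|\,y_k^\top Hy_k$. Separated pairs satisfy $|x_i-z|+|x_k-z|=|x_i-x_k|$, so the integrand of the first derivative is $2\sum_k|x_k-z|\,\|y_k\|^2$. The bound $|y_k^\top Hy_k|\le\|H\|_2\|y_k\|^2$ finishes the proof. ∎

For a rectangular matrix $P$, let $\widetilde P=\begin{pmatrix}0&P\\P^\top&0\end{pmatrix}$. Its eigenvalues are $\pm\sigma_i(P)$ together with zeros. Thus $\|\widetilde P\|_2=\|P\|_2$ and $\|\widetilde P\|=\sqrt2\|P\|$.

### D.3 Hard Clipping

Here $\phi(P)=\frac12\|P\|^2-\frac12\operatorname{tr}(\widetilde P-I)_+^2$, and the quadratic part contributes nothing to $e_n$. Put $X=\widetilde P_{n-1}-I$, $H=\widetilde V_n$ and $u(t)=\operatorname{tr}(H(X+tH)_+)$. Then
$$e_n=\tfrac12\big(u(0)+u(1)\big)-\int_0^1u.$$
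For a smooth $u$, this expression equals $\frac12\int_0^1t(1-t)u''$, which is at most $\frac18\int_0^1|u''|$. Replace $x_+$ by $\frac12(x+\sqrt{x^2+\varepsilon^2})$, apply Lemma D.1, and let $\varepsilon\to0$. This gives
$$e_n\le\tfrac38\|V_n\|\,\langle\widetilde V_n,Z_n-Z_{n-1}\rangle,\qquad Z_n=\tfrac12\big(I+\operatorname{sign}(\widetilde P_n-I)\big),$$
with $\operatorname{sign}(0)=0$. At most $r$ eigenvalues of $Z_n$ are nonzero, so $\|Z_n\|\le\sqrt r$.

Sum by parts and use $\big\|\|V\|V-\|V'\|V'\big\|\le(\|V\|+\|V'\|)\|V-V'\|$. We obtain
$$\sum e_n\le\tfrac38\sqrt{2r}\sum(\|V_n\|+\|V_{n+1}\|)\|U_n\|+O(1)\le\tfrac32\sqrt{r\alpha}\,\Sigma+O(1).$$
The last step uses (12) and $xy\le\sqrt{\alpha/2}\,x^2+y^2/(2\sqrt{2\alpha})$. Finally, $\frac32\sqrt{r\alpha}<\beta/(2\alpha)$ is equivalent to $\eta L<(9r\beta)^{-1/3}$. This proves (a).

### D.4 Soft Clipping

**Step 1: Derivative bounds.** Let $\gamma(t)=\phi(P_{n-1}+tV_n)$, $H=\widetilde V_n$ and $X_t=\widetilde P_{n-1}+tH$. Since $s$ is odd, $s(\widetilde P)=\widetilde{\Phi(P)}$, and so $\gamma'(t)=\frac12\operatorname{tr}(Hs(X_t))$. We have
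$$s(X_t)=\frac2\pi\int_0^\infty\operatorname{Re}R_u\,du,\qquad R_u=\big(X_t-i\sqrt{1+u^2}\,I\big)^{-1}.$$
The $j$th derivative of $R_u$ in $t$ is $(-1)^jj!\,R_u(HR_u)^j$, and $\|R_u\|_2^2\le1/(1+u^2)$. Taking $j=2$ yields
$$\left\|\frac{d^2}{dt^2}\Phi(P_{n-1}+tV_n)\right\|\le2\|V_n\|^2.\tag{14}$$

For $j=3$, put $K=|R_u|^{1/2}H|R_u|^{1/2}$. Since $R_u$ is normal, $|\operatorname{tr}(HR_u)^4|\le\|K\|_2^2\|K\|^2$. Here $\|K\|_2^2\le\|V_n\|^2/(1+u^2)$. In an eigenbasis of $X_t$, with eigenvalues $x_i$,
$$\|K\|^2\le\sum_{i,k}\frac{H_{ik}^2}{\sqrt{(1+x_i^2)(1+x_k^2)}}\le\sum_{i,k}\arctan[x_i,x_k]\,H_{ik}^2.$$
The second inequality is $|\sin\delta|\le|\delta|$ for $\delta=\arctan x_i-\arctan x_k$. Integrating in $u$ gives
$$|\gamma^{(4)}(t)|\le3\|V_n\|^2\,\frac d{dt}\operatorname{tr}(H\arctan X_t).\tag{15}$$

**Step 2: Splitting the error.** The Euler–Maclaurin formula gives $e_n=e_n'+e_n''$, where
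$$e_n'=-\tfrac1{12}\big(\gamma''(1)-\gamma''(0)\big),\qquad e_n''=-\tfrac16\int_0^1t(t-\tfrac12)(t-1)\gamma^{(4)}(t)\,dt.$$
The cubic has magnitude below $1/20$ on $[0,1]$. By (15),
$$e_n''\le\tfrac1{40}\|V_n\|^2\langle\widetilde V_n,Z_n-Z_{n-1}\rangle,$$
where now $Z_n=\arctan\widetilde P_n$ and $\|Z_n\|\le\frac\pi2\sqrt{2r}$.

Sum by parts, using $\big\|\|V\|^2V-\|V'\|^2V'\big\|\le\frac32(\|V\|^2+\|V'\|^2)\|V-V'\|$ and $\|U_n\|\le2\alpha\sqrt r$. This gives
$$\sum e_n''\le\tfrac{6\pi}{40}r\alpha\,\Sigma+O(1).$$

**Step 3: The leading term.** Let $\mathcal H_n=\nabla^2\phi(P_n)$, a self-adjoint operator of norm at most one. Summation by parts gives
$$\sum e_n'=\tfrac1{12}\sum\langle\mathcal H_n(V_{n+1}+V_n),U_n\rangle+O(1).$$
By (14), $\mathcal H_n(V_{n+1}+V_n)$ differs from $M_{n+1}-M_{n-1}$ by at most $\|V_n\|^2+\|V_{n+1}\|^2$ in norm. Replacing the former by the latter changes the sum of inner products by at most $4\alpha\sqrt r\,\Sigma+O(1)$.

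Now substitute $U_n=-\mathcal BM_n-\beta V_n$. The sum of $\langle M_{n+1}-M_{n-1},\mathcal BM_n\rangle$ telescopes because $\mathcal B$ is self-adjoint. The remaining terms sum to at most $2\beta\Sigma+O(1)$ because $\Phi$ is 1-Lipschitz. Together with Step 2,
$$\sum e_n\le\left(\tfrac\beta6+\tfrac13\alpha\sqrt r+\tfrac{6\pi}{40}r\alpha\right)\Sigma+O(1)\le\left(\tfrac\beta6+r\alpha\right)\Sigma+O(1).$$
The hypothesis of (b) says $r\alpha<\beta/(3\alpha)$. Since $\alpha\le1$, the coefficient of $\Sigma$ is below $\beta/(2\alpha)$. ∎

## E Proof of Corollary 5.4

**Step 1: Consequences of the linearization.** Suppose that $(\eta,\beta,D)$ achieves the factor $q$, and put $\theta=1-\beta$. Letting $w_0\to0$ in Definition 3.3 gives $|u_n|\le Cq^n$ on each $f_\lambda$ with $\lambda\in[\mu,L]$. So both roots of (2) lie in $|z|\le q$. Thus $\theta\le q^2$, $\chi_\mu(q)\ge0$ and $\chi_L(-q)\ge0$. The last two conditions read
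$$\beta\eta\mu\ge(1-q)(1-\theta/q),\qquad\beta\eta L\le(1+q)(1+\theta/q).$$
Since $\theta/q\le\sqrt\theta\le\min(q,1-\beta/2)$, we get
$$\sqrt\kappa\le\frac{1+q}{1-q},\qquad1-q\le\min(\beta,2\eta\mu),\qquad\eta L\le\frac4\beta.\tag{16}$$
The first inequality gives $\mathsf N(\kappa)\ge(\sqrt\kappa+1)/2$ for either method.

**Step 2: Lower bounds for output clipping.** For any saturation, $\eta L\le\max(2^{15}a_s,64)\,\beta^{-1/2}$. This follows from Theorem 5.1 if $\beta\le2^{-8}$, and from (16) otherwise. Hence
$$(1-q)^{3/2}\le2\sqrt\beta\,\eta\mu\le2\max(2^{15}a_s,64)/\kappa.$$

For hard clipping, Theorem 5.2 leaves three cases: $\beta>\beta_0$, $\eta L<t_\beta$, or $\eta\mu>t_\beta$. In the first two, $\eta L=O(\beta^{-1/3})$, so
$$(1-q)^{4/3}\le2\beta^{1/3}\eta\mu=O(1/\kappa).$$
In the third, (16) gives $\kappa=O(\beta^{-2/3})$, so $1-q\le\beta=O(\kappa^{-3/2})$. In every case, $1-q=O(\kappa^{-3/4})$.

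**Step 3: Upper bounds.** Suppose that a method with hard or soft clipping converges from every $W_0$, and that
$$(1-\sqrt\theta)^2\le\beta\eta\mu\le\beta\eta L\le(1+\sqrt\theta)^2.\tag{17}$$
We claim that it achieves every $q\in(\sqrt\theta,1)$. The update of $(W_n,P_n)$ is Lipschitz, and it is differentiable at $(W_*,0)$. By (2) and (17), all eigenvalues of its derivative there have modulus $\sqrt\theta$. In a suitable norm, it therefore shrinks the distance to $(W_*,0)$ by a factor $q$ on some open ball. By compactness, all orbits with $\|W_0-W_*\|\le R$ enter this ball within a common finite time. Lipschitz continuity controls the earlier steps, which proves the claim.

For Musec, choose $\sqrt\theta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ and $\beta\eta L=(1+\sqrt\theta)^2$. Then (17) holds, and $\beta\eta L<2(1+\theta)=\beta\tau$. Theorem 4.2(a) applies and gives $\mathsf N(\kappa)\le(\sqrt\kappa+1)/2$.

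For output clipping, choose $\eta=\beta/\mu$. Theorem 5.3 applies when $\beta<(9r)^{-1/4}\kappa^{-3/4}$ for hard clipping, and when $\beta<(3r)^{-1/3}\kappa^{-2/3}$ for soft clipping. Condition (17) holds because $1-\sqrt\theta\le\beta$ and $\beta\eta L\le1$. Thus $\mathsf N(\kappa)\le1/(1-\sqrt\theta)\le2/\beta$. Letting $\beta$ increase to the respective bound completes the proof. ∎
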